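# When do Fourier and B-spline bases give the same kurtosis directions? A sharp threshold at the squared-exponential covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

This work is motivated by a question left open by Peña, Prieto and Rendón [10]. They proved that a functional kurtosis operator recovers Fisher's discriminant for two Gaussian processes with a common covariance, and noticed that its performance might depend on the basis used to represent the curves.

We study this dependence for the population operator, as the number of basis functions grows, in mixtures of two Gaussian processes whose centred laws are equivalent. Let the pooled covariance be stationary on an interval, with spectral density $\exp(-|\xi|^\gamma)$, $\gamma>0$. We prove that the Fourier basis and equispaced B-splines give asymptotically the same operator for all such mixtures if and only if $\gamma\ge2$.

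For $\gamma<2$, and for Matérn covariances, the disagreement occurs arbitrarily close to the common-covariance model. Along infinitely many basis sizes, one basis recovers Fisher's discriminant while the extreme kurtosis directions of the other classify almost no better than a guess.

## 1 Introduction

Kurtosis matrices, introduced by Cardoso (1989) [3] and Móri et al. (1993) [9], can reveal clusters that principal components miss. Tyler et al. (2009) [13] and Peña et al. (2010) [11] related their eigenvectors to Fisher's discriminant subspace.

Peña, Prieto and Rendón (2014) [10] extended this approach to curves. They expand the data in $m$ basis functions, standardize the coefficients and diagonalize a kurtosis operator. For two Gaussian processes with the same covariance, Fisher's function is an eigenfunction. In one of their simulations the Fourier basis did better than B-splines, in another the two were nearly identical, and they left the dependence on the basis for further analysis.

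Later work fixes the representation in advance. Li et al. [6] and Vidal (2026) [14] use Karhunen–Loève truncations, and Vidal et al. (2025) [15] add a roughness penalty. The discrimination theorems of [14, 15] assume a common covariance. Mondon et al. (2025) [8] remove the dependence on coordinates within one finite-dimensional space. To our knowledge, the operators obtained from different approximating spaces have not been compared theoretically.

For principal components, the choice of space stops mattering as $m\to\infty$. We determine when the same holds for the kurtosis operator of two Gaussian processes with equivalent centred laws.

- Two bases agree exactly when the sum of the squared sines of their principal angles, measured with the pooled covariance, stays bounded (Theorem 1).
- For the spectral densities $\exp(-|\xi|^\gamma)$ on an interval, Fourier and equispaced B-spline bases agree exactly when $\gamma\ge2$. They disagree for all Matérn covariances (Theorem 2).

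The squared-exponential covariance used in the simulations of [10] is the case $\gamma=2$, so it lies exactly at the threshold.

The mechanism of Theorem 1 is that the trace of a compact operator can depend on the basis. This is classical, see Fan et al. (1987) [4], and it also affects the Ogawa integral [2]. The closest result to Theorem 2 is the aliasing formula of Schreiber (2026) [12] for the principal angles between equispaced kernel translates and Fourier modes on the circle. For eigenvalues $e^{-|k|^\gamma}$, that formula puts the threshold at $\gamma=1$. On an interval the Fourier basis does not diagonalize the covariance, and the threshold moves to $2$. To prove this we borrow loop equations [5] and a commutator bound [1] from random matrix theory, and Freud's weighted approximation inequality [7].

Section 2 describes the operator. Section 3 gives the criterion for two arbitrary bases, and Section 4 applies it to Fourier and B-spline bases. Section 5 contains some conclusions.

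## 2 Description of the kurtosis operator in a basis

### 2.1 The mixture model

Let $X$ take values in $L^2=L^2[-a,a]$, with law $\alpha N(\mu_1,\Sigma_1)+\beta N(\mu_2,\Sigma_2)$, where $\alpha,\beta>0$ and $\alpha+\beta=1$. Write
$$\omega=\alpha\beta,\qquad \theta=\beta-\alpha,\qquad \nu=\mu_1-\mu_2,\qquad \Sigma=\alpha\Sigma_1+\beta\Sigma_2 .$$
We identify covariance operators with bilinear forms and assume that the pooled covariance $\Sigma$ is injective. The mixture is *admissible* if $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ are equivalent. The means are unrestricted.

The score of $u$ is $X(u)=\int u\,(X-EX)$. Let $\mathcal H$ be the completion of $L^2$ for the inner product
$$\langle u,v\rangle=E[X(u)X(v)]=\Sigma(u,v)+\omega\int\nu u\int\nu v .$$
Define $\delta\in\mathcal H$ and an operator $D$ on $\mathcal H$ by
$$\langle\delta,u\rangle=\int\nu u,\qquad \langle u,Dv\rangle=(\Sigma_1-\Sigma_2)(u,v).$$
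For an admissible mixture, $D$ is Hilbert–Schmidt by the Feldman–Hájek theorem. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

If $\nu\neq0$, Fisher's ratio $\omega\langle\delta,u\rangle^2/(\|u\|^2-\omega\langle\delta,u\rangle^2)$ is largest, and possibly infinite, at $e=\delta/\|\delta\|$. This is *Fisher's direction*. It is proportional to $\Sigma^{-1}\nu$ whenever that function exists.

### 2.2 The operator and the comparison of bases

A *basis* will mean a sequence $V=(V_m)$ of subspaces of $L^2$, indexed by an infinite set of sizes, with $\dim V_m=m$ and $\operatorname{dist}(u,V_m)\to0$ for every $u\in L^2$. The orthogonal projections $P_m$ of $\mathcal H$ onto $V_m$ then converge strongly to $I$.

Least-squares coefficients, with or without a quadratic penalty, are an invertible affine function of the scores of the basis functions. The population version of the operator in [10, Section 2.3] is therefore given on $V_m$ by
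$$\langle u,K_mv\rangle=E\Big[\sum_{j=1}^mX(u_j)^2\,X(u)X(v)\Big],$$
where $(u_j)$ is any $\mathcal H$-orthonormal basis of $V_m$. We extend $K_m$ by zero and remove its Gaussian value:
$$T_m=\omega^{-1}\big(K_m-(m+2)P_m\big).$$
This changes neither the eigenfunctions in $V_m$ nor their order.

Primes refer to a second basis $V'$. Two bases with the same sizes *agree for $\Sigma$* if
$$\|T_m-T'_m\|=o(1+\|T_m\|)$$
for every admissible mixture with pooled covariance $\Sigma$. In that case the two bases give asymptotically the same eigenfunction for any simple eigenvalue separated from the others by a fixed fraction of $1+\|T_m\|$.

Let $\nu\ne0$ and $\omega\ne1/6$. At $\omega=1/6$ kurtosis already fails for a common covariance. Along an infinite set of sizes, we call a basis:

- *Fisher consistent* if the eigenfunction of the smallest eigenvalue (for $\omega>1/6$) or of the largest one (for $\omega<1/6$) converges to $e$, up to sign;
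- *$\varepsilon$-blind* if, for every fixed $k$, the eigenfunctions of the $k$ smallest and $k$ largest eigenvalues are asymptotically orthogonal to $e$, and every classifier based on their $2k$ scores has error at least $\min(\alpha,\beta)-\varepsilon-o(1)$.

## 3 Some theoretical properties of a change of basis

We begin with a moment calculation, of the kind made in [11] for the multivariate case. It shows that asymptotically the basis enters only through the number
$$\tau_m=\operatorname{tr}(P_mD).$$

**Lemma 1** *For an admissible mixture, let*
$$A=2D^2+\theta\big(\|\delta\|^2D+2D\delta\otimes\delta+2\delta\otimes D\delta\big)+(1-6\omega)\|\delta\|^2\,\delta\otimes\delta,\qquad B=D+\theta\,\delta\otimes\delta .$$
*Then $T_m=A_m+\tau_mP_mBP_m$, where $\|A_m-A\|\to0$ and $\|P_mBP_m-B\|\to0$.*

**Proof** Let $\zeta$ equal $\beta$ in the first group and $-\alpha$ in the second. Its cumulants of orders two, three and four are $\omega$, $\omega\theta$ and $\omega(1-6\omega)$. Put $l=\langle\delta,u\rangle$ and $q=\langle u,Du\rangle$. Given $\zeta$, the score $X(u)$ is $N(\zeta l,\Sigma(u,u)+\zeta q)$, so
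$$\log Ee^{X(u)}=\tfrac12\Sigma(u,u)+\log Ee^{\zeta(l+q/2)} .$$
The fourth cumulant of $X(u)$ is thus $\omega\{3q^2+6\theta l^2q+(1-6\omega)l^4\}$.

For $u\in V_m$, the quantity $\omega\langle u,T_mu\rangle$ is the sum over $j$ of the joint cumulants of $X(u_j),X(u_j),X(u),X(u)$. This sum is one twelfth of the Laplacian on $V_m$ of the preceding quartic form. Computing the Laplacian gives the formula, with $A_m$ obtained from $A$ by replacing $D$ and $\delta$ with $P_mDP_m$ and $P_m\delta$. Both limits follow from the compactness of $D$. □

For $\nu\neq0$ and $\omega\ne1/6$, define
$$\tau^*=-(1-6\omega)\|\delta\|^2/\theta\quad\text{if }\theta\ne0,\qquad \tau^*=+\infty\quad\text{if }\theta=0 .$$
Note that $\tau^*\ne0$, and that $\mathcal H$, $\delta$ and $\tau^*$ depend only on $\Sigma$, $\nu$ and $\alpha$.

**Lemma 2** *Fix $\Sigma$, $\mu_1\ne\mu_2$, $\alpha$ with $\omega\ne1/6$, and $\varepsilon>0$. Let $D$ be self-adjoint on $\mathcal H$, with $D\delta=0$ and $\|D\|_2$ small enough. Then $\Sigma_1=\Sigma+\beta D$ and $\Sigma_2=\Sigma-\alpha D$ define an admissible mixture whose components are within total variation $\varepsilon$ of $N(\mu_i,\Sigma)$.*

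*If $\tau_m\to0$ along a set of sizes $\mathcal M$, and $\tau'_m\to\tau^*$ along a set $\mathcal M'$, then $V$ is Fisher consistent along $\mathcal M$ and $V'$ is $\varepsilon$-blind along $\mathcal M'$.*

**Proof** As a form on $\mathcal H$, $\Sigma=I-\omega\,\delta\otimes\delta\ge I-e\otimes e$. For $\|D\|_2\le1/2$ the forms $\Sigma_i$ lie between $\Sigma/2$ and $3\Sigma/2$, so they are covariance operators.

Diagonalize $D$ on $e^\perp$, with orthonormal eigenvectors $f_j$ and eigenvalues $x_j$. Within each group, the scores $X(f_j)$ are independent $N(0,1+\zeta x_j)$. They are independent of $X(e)$, whose law does not involve $D$. Kakutani's theorem gives admissibility, and Pinsker's inequality bounds the total variation by $\|D\|_2/2$.

Since $D\delta=0$,
$$A+\tau B=(\tau+\theta\|\delta\|^2)D+2D^2+\big(\theta\tau+(1-6\omega)\|\delta\|^2\big)\,\delta\otimes\delta .$$
At $\tau=0$, the eigenvalue of $e$ is $(1-6\omega)\|\delta\|^4$ and all the others are $O(\|D\|)$. Lemma 1 gives Fisher consistency.

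The operator $D$ has infinitely many eigenvalues of each sign. Otherwise $\sum_jx_j\|P_mf_j\|^2$ would tend to $\sum_jx_j\in[-\infty,\infty]$ for every basis, contradicting $\tau^*\neq0$.

Along $\mathcal M'$, using $\theta^2=1-4\omega$, we have in operator norm
$$T'_m\to \frac{2\omega\|\delta\|^2}{\theta}D+2D^2\quad(\theta\ne0),\qquad T'_m/\tau'_m\to D\quad(\theta=0).$$
Each limit annihilates $e$ and has infinitely many eigenvalues of each sign. The $2k$ extreme eigenvalues of the converging operators therefore stay away from zero, and their orthonormal eigenfunctions $v_i$ satisfy $\langle v_i,e\rangle\to0$.

Within a group, the scores of the $v_i$ have mean $o(1)$ and covariance matrix $I+\zeta(\langle v_i,Dv_j\rangle)_{ij}+o(1)$. Both group laws are within total variation $\|D\|_2/2+o(1)$ of $N(0,I)$, which gives the bound on the error. □

Let $\mathcal G$ be the completion of $L^2$ for the inner product $\Sigma$. Let $d_m$ be the Hilbert–Schmidt distance between the orthogonal projections of $\mathcal G$ onto $V_m$ and $V'_m$. Thus $d_m^2$ is twice the sum of the squared sines of the principal angles.

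**Theorem 1** *Two bases with the same sizes agree for an injective covariance $\Sigma$ if and only if $\sup_md_m<\infty$.*

*Suppose $\sup_m d_m=\infty$, and fix $\mu_1\ne\mu_2$, $\alpha$ with $\omega\ne1/6$, and $\varepsilon>0$. There is an admissible mixture with these means and weights and with pooled covariance $\Sigma$ such that:*

1. *its components are within total variation $\varepsilon$ of $N(\mu_i,\Sigma)$;*
2. *along an infinite set of sizes, $V$ is Fisher consistent and $V'$ is $\varepsilon$-blind;*
3. *along another infinite set of sizes, the roles are exchanged.*

**Proof** The map $u\mapsto(u,\sqrt\omega\int\nu u)$ embeds $\mathcal H$ isometrically in $\mathcal G\oplus\mathbb R$, and the image of $V_m$ has codimension one in $V_m\oplus\mathbb R$. Hence $\|P_m-P'_m\|_2$ differs from $d_m$ by at most $2$.

Suppose first that $d_m$ is bounded. Then $\operatorname{tr}((P_m-P'_m)D)\to0$, by strong convergence when $D$ has finite rank and by approximation in $\|\cdot\|_2$ in general. If $B\ne0$, Lemma 1 gives $\|T_m-T'_m\|=o(1+|\tau_m|)$ and $|\tau_m|=O(1+\|T_m\|)$. If $B=0$, both operators converge to $A$. So the bases agree.

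Now suppose that $d_m\to\infty$ along a subsequence. Let $\mathcal D$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators with $D\delta=0$, and define $L_m:\mathcal D\to\mathbb R^2$ by $L_mD=(\tau_m,\tau'_m)$. The operators $P_m+P'_m$ and $P_m-P'_m$ are orthogonal in the Hilbert–Schmidt inner product, and the first has the larger norm. Therefore
$$\|xP_m+yP'_m\|_2^2\ge\tfrac12(x^2+y^2)\|P_m-P'_m\|_2^2 .$$
The operator $L_m^*(x,y)$ is the compression of $xP_m+yP'_m$ to $e^\perp$, and compressing changes the norm by at most $2(|x|+|y|)$. Along the subsequence, $L_m$ thus has a right inverse whose norm tends to zero.

Fix a nonempty open set $U\subset\mathbb R^2$ and an integer $m_0$. The set
$$\{D\in\mathcal D:\ L_mD\in U\text{ for some }m\ge m_0\}$$
is open. It is also dense: for $D_0$ of finite rank, $L_mD_0$ is bounded, so an arbitrarily small correction of $D_0$ moves it into $U$ for a suitable $m$. By Baire's theorem there are arbitrarily small $D$ for which every tail of the sequence $(\tau_m,\tau'_m)$ is dense in $\mathbb R^2$.

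For such a $D$, both $(0,\tau^*)$ and $(\tau^*,0)$ are limit points, and Lemma 2 gives statements 1–3. The bases do not agree: along the first set $T_m\to A$, and agreement would give $T'_m\to A$, making $V'$ Fisher consistent there. □

## 4 Results for Fourier and B-spline bases

### 4.1 Spectral representation of the two bases

Let $\Sigma$ have kernel $\int e^{i(t-t')\xi}\rho(\xi)\,d\xi$ on $[-a,a]$, where
$$\rho(\xi)=e^{-|\xi|^\gamma}\ \ (\gamma>0)\qquad\text{or}\qquad\rho(\xi)=(1+\xi^2)^{-s}\ \ (s>1/2). \tag{1}$$
We assign $\gamma=0$ to the second, Matérn, family. Since $a$ is arbitrary, every length scale is covered.

For $m=2n+1$, the Fourier space consists of the trigonometric polynomials of degree at most $n$ and period $2a$. The B-spline space consists of the splines of a fixed order $r\ge1$, with simple interior knots, on $N=m-r+1$ intervals of length $h=2a/N$.

Below, $m$ is large, and $c,C$ are positive constants depending only on $a$, $r$ and $\rho$. Functions also denote the corresponding multiplication operators.

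The map $u\mapsto\hat u(\xi)=\int u(t)e^{it\xi}dt$ embeds the complexification of $\mathcal G$ isometrically in $L^2(\rho)$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, and put
$$\mathcal E=\operatorname{span}\{e^{ijh\xi}:|j|\le n\},\qquad w(\xi)=\prod_{k>n}\Big(1-\frac{a^2\xi^2}{\pi^2k^2}\Big),\qquad \sigma(\xi)=\Big(\frac{\sin(h\xi/2)}{h\xi/2}\Big)^r .$$

The transforms of the Fourier functions are multiples of $\sin(a\xi)/(\xi+\pi k/a)$, $|k|\le n$, and they span $w\mathcal P$. The transforms of the $m$ cardinal B-splines centred at $jh$, $|j|\le n$, span $\sigma\mathcal E$. All but $2(r-1)$ of these B-splines are supported in $[-a,a]$. If $P$ and $Q$ are the projections onto $w\mathcal P$ and $\sigma\mathcal E$, it follows that
$$d_m=\|P-Q\|_2+O(1). \tag{2}$$

The function $\cos^{2n}(\pi t/2a)$ belongs to the Fourier space. Its transform is $O(|\xi|^{-m})$, so it is a constant multiple of $w$. Thus $w$ is the characteristic function of a distribution with variance $-w''(0)\le C/m$. From this and the product formula,
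$$|w|\le1,\qquad |w'|\le Cm^{-1/2},\qquad w(\xi)\ge e^{-C\xi^2/m}\ \text{ for }|\xi|\le cm . \tag{3}$$

We use three standard facts about an $m$-dimensional space $U\subset L^2(\rho)$, with projection $P_U$ and kernel $P_U(\xi,\xi')$.

**(a)** If $\dim U'=m$, then $\|P_U-P_{U'}\|_2^2=2\|(I-P_U)P_{U'}\|_2^2$. In particular, if $\|gf\|\ge c\|f\|$ on $U$, then $\|P_U-P_{gU}\|_2\le C\|(I-P_U)gP_U\|_2$.

**(b)** If $U$ is a fixed function times $\mathcal P$, and $\|\xi f\|\le R\|f\|$ on $U$, then $\|[P_U,g]\|_2\le\sqrt2\,R\operatorname{Lip}(g)$. Indeed, the commutator has kernel $(g(\xi')-g(\xi))P_U(\xi,\xi')$, and $(I-P_U)\xi P_U$ has rank at most one. See [1].

**(c)** We have $P_U(\xi,\xi)=\sup_{f\in U}|f(\xi)|^2/\|f\|^2$. For a basis $(f_j)$ of $U$, consider the probability density proportional to $|\det f_j(\xi_k)|^2\prod_k\rho(\xi_k)$. Its one- and two-dimensional marginals are
$$\frac{P_U(\xi,\xi)\rho(\xi)}m,\qquad \frac{P_U(\xi,\xi)P_U(\xi',\xi')-|P_U(\xi,\xi')|^2}{m(m-1)}\,\rho(\xi)\rho(\xi').$$
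For the Fourier and spline spaces, these densities are
$$p_F\propto\prod_{i<j}(\xi_i-\xi_j)^2\prod_i(w^2\rho)(\xi_i),\qquad p_S\propto\prod_{i<j}\sin^2\frac{h(\xi_i-\xi_j)}2\prod_i(\sigma^2\rho)(\xi_i). \tag{4}$$

The next lemma is a restricted range inequality, classical in the case of $\mathcal P$ [7].

**Lemma 3** *Let $\gamma>1$. There is $C_0$ such that, with $R=C_0m^{1/\gamma}$, every $f$ in $\mathcal P$, $w\mathcal P$, $\mathcal E$ or $\sigma\mathcal E$ satisfies*
$$|f(\xi)|^2\rho(\xi)\le e^{-|\xi|^\gamma/2}\|f\|^2\qquad(|\xi|\ge R).$$
*Consequently $\|f1_{|\xi|>R}\|\le e^{-cm}\|f\|$, and $\|\xi^jf\|\le CR^j\|f\|$ for $j=1,2$.*

**Proof** Each element of $\mathcal E$ has the form
$$\sum_{k<m}q_k\cos^{m-1-k}(h\xi/2)\Big(\frac2h\sin\frac{h\xi}2\Big)^k=\cos^{m-1}(h\xi/2)\;q\Big(\frac2h\tan\frac{h\xi}2\Big),$$
where $q(x)=\sum q_kx^k$. In all four cases, $f$ is therefore associated with a polynomial $q\in\mathcal P$, and $|f(\xi)|\le\sum|q_k||\xi|^k$.

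Let $b=m^{1/\gamma}=o(m)$. On $[-b,b]$, the functions $\rho$, $w$, $\sigma$ and $\cos^{m-1}(h\xi/2)$ are at least $e^{-m}$, and the derivative of $\frac2h\tan(h\xi/2)$ lies in $[1,2]$. Hence $\int_{-b}^b|q|^2\le C^m\|f\|^2$.

Expand $q(b\,\cdot)$ in the orthonormal Legendre polynomials of degree less than $m$. The coefficients of each of these have absolute sum at most $C^m$, so $\sum|q_k|b^k\le C^m\|f\|$. For $x=|\xi|/b\ge1$ this gives
$$|f(\xi)|^2\rho(\xi)\le(Cx)^{2m}e^{-mx^\gamma}\|f\|^2,$$
which proves the claim for $x\ge C_0$. □

### 4.2 Agreement for $\gamma\ge2$

**Lemma 4** *If $\gamma\ge2$, then $\|P-Q\|_2\le C$.*

**Proof** Let $\Pi_k$ project onto the polynomials of degree less than $k$, let $\Pi=\Pi_m$, and let $Q_0$ project onto $\mathcal E$. Here $R^2\le Cm$.

*Comparison of $P$ and $\Pi$.* By (3) and Lemma 3, $\|wq\|\ge c\|q\|$ on $\mathcal P$. Facts (a) and (b) give
$$\|P-\Pi\|_2\le C\|[\Pi,w]\|_2\le CRm^{-1/2}\le C.$$

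*Comparison of $Q$ and $Q_0$.* Since $|1-\sigma|\le Ch^2\xi^2$, Lemma 3 gives $\|(1-\sigma)f\|\le C\|f\|/m$ on $\mathcal E$. By (a), $\|Q-Q_0\|_2\le Cm^{-1/2}$.

*Comparison of $Q_0$ and $\Pi$.* We use Freud's Jackson–Favard inequality [7, Theorem 3.1 and (3.11)]. If $g$ is locally absolutely continuous and $g'\in L^2(\rho)$, then $g\in L^2(\rho)$ and
$$\|(I-\Pi_k)g\|\le Ck^{1/\gamma-1}\|(I-\Pi_{k-1})g'\|\qquad(k\ge2).$$
Let $Jg$ be the antiderivative of $g$ with $\rho$-mean zero. Iterating the inequality, and using $m!/(m-j)!\ge(m/3)^j$, we obtain
$$\|(I-\Pi)J^j\|\le\lambda^j\quad(1\le j<m),\qquad \lambda=Cm^{1/\gamma-1}. \tag{5}$$

Define
$$M=\prod_{j=1}^n(I+j^2h^2J^2)=\sum_{l=0}^n\epsilon_lJ^{2l}.$$
Since $\sum_{j\le n} j^2h^2\le Cm$, we have $0\le\epsilon_l\le(Cm)^l/l!$. For $f\in\mathcal E$,
$$\partial^mMf=\partial\prod_{j=1}^n(\partial^2+j^2h^2)f=0.$$
Thus $Mf\in\mathcal P$, that is,
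$$(I-\Pi)M(I-\Pi)f=-(I-\Pi)M\Pi f. \tag{6}$$
The operator $(I-\Pi)J^{2l}\Pi$ has rank at most $2l$. As $m\lambda^2=Cm^{2/\gamma-1}$ is bounded,
$$\|(I-\Pi)M\Pi\|_2\le\sum_{l\ge1}\sqrt{2l}\,\frac{(Cm\lambda^2)^l}{l!}\le C. \tag{7}$$

We also have $\|(I-\Pi)Mg\|\ge c\|g\|$ for $g\perp\mathcal P$. For $\gamma>2$, this follows from
$$\|(I-\Pi)(M-I)\|\le e^{Cm\lambda^2}-1\to0.$$
For $\gamma=2$, $J$ maps each Hermite polynomial to a multiple of the next one. It therefore preserves $\mathcal P^\perp$, where its norm is at most $\lambda$ by (5). Hence $Mg\perp\mathcal P$ and
$$\|Mg\|\ge\prod_{j\le n}(1-j^2h^2\lambda^2)\,\|g\|\ge c\|g\|.$$

Apply this lower bound to (6), sum the squares over an orthonormal basis of $\mathcal E$, and use (7). The result is $\|(I-\Pi)Q_0\|_2\le C$, and (a) completes the proof. □

### 4.3 Disagreement for $\gamma<2$

For $1<\gamma<2$, both spaces are concentrated far below the Nyquist frequency $\pi/h$. We separate them through a moment identity, whose correction term has coefficient $8/\pi^2$ for the Fourier space and $2/3$ for splines.

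**Lemma 5** *If $1<\gamma<2$, then $\|P-Q\|_2^2\ge cm^{2/\gamma-1}$.*

**Proof** Multiply both spaces by the indicator of $[-R,R]$. By Lemma 3 and (a), this changes each projection by $o(1)$ in $\|\cdot\|_2$. We keep the names $P,Q$ and work in $L^2([-R,R],\rho)$, with the densities (4) restricted to $[-R,R]^m$. Put
$$d=\|P-Q\|_2,\qquad F_t=\operatorname{tr}(P|\xi|^t),\qquad S_t=\operatorname{tr}(Q|\xi|^t).$$
By (c), $F_t$ and $S_t$ are the expectations of $\sum_i|\xi_i|^t$ under $p_F$ and $p_S$.

*An upper bound on the difference of moments.* Let $\Delta=Q-P$. Its diagonal blocks with respect to $P$ are $-P\Delta^2P$ and $(I-P)\Delta^2(I-P)$, with total trace norm $d^2$. Hence
$$|\operatorname{tr}(\Delta g)|\le d^2\|g\|_\infty+d\,\|[P,g]\|_2.$$
By (b),
$$|S_t-F_t|\le CR^t(d+d^2),\qquad t\in\{\gamma,2\}. \tag{8}$$

*Two moment identities.* Integrate $\sum_i\partial_i(\xi_ip)$ over $[-R,R]^m$, for $p=p_F$ and $p=p_S$. The boundary terms are $o(1)$ by (c) and Lemma 3.

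On $[-R,R]$ we have
$$\frac{\xi w'(\xi)}{w(\xi)}=-\sum_{k>n}\frac{2a^2\xi^2}{\pi^2k^2-a^2\xi^2}\le-\frac{4a^2\xi^2}{\pi^2(m+1)}.$$
The identity for $p_F$ is therefore
$$\gamma F_\gamma=m^2+2E\sum_i\frac{\xi_iw'(\xi_i)}{w(\xi_i)}+o(1)\le m^2-\frac{8a^2}{\pi^2(m+1)}F_2+o(1). \tag{9}$$
With $\chi(x)=1-x\cot x$, the identity for $p_S$ is
$$\gamma S_\gamma=m^2-2E\sum_{i<j}\chi\Big(\frac{h(\xi_i-\xi_j)}2\Big)-2rE\sum_i\chi\Big(\frac{h\xi_i}2\Big)+o(1).$$
Since $hR\to0$, we have $\chi(x)=(1+o(1))x^2/3$ uniformly over the arguments involved. Also $\sum_{i<j}(\xi_i-\xi_j)^2\le m\sum_i\xi_i^2$. Hence
$$\gamma S_\gamma\ge m^2-\Big(\frac23+o(1)\Big)\frac{a^2}mS_2+o(1). \tag{10}$$

*Comparison.* As $S_2\le mR^2$ and $R=o(m)$, (10) gives $S_\gamma\ge cm^2$. By Jensen's inequality, $S_2/m\ge(S_\gamma/m)^{2/\gamma}\ge cR^2$. Subtracting (9) from (10),
$$\gamma(S_\gamma-F_\gamma)+\frac{8a^2}{\pi^2(m+1)}(S_2-F_2)\ge\Big(\frac8{\pi^2}-\frac23-o(1)\Big)\frac{a^2}mS_2-o(1)\ge cR^2 .$$
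By (8), the left side is at most $Cm(d+d^2)$. Since $R^2/m\to\infty$, we conclude that $d^2\ge cR^2/m$. □

At $\gamma=1$, the relevant frequencies are of the order of $\pi/h$, and we compare their limiting distributions.

**Lemma 6** *If $\gamma=1$, then $\|P-Q\|_2^2\ge cm$.*

**Proof** Suppose that $\|P-Q\|_2^2=o(m)$ along a subsequence. Use the variable $x=h\xi/2$. Then $\rho=e^{-N|x|/a}$, $\sigma=(\sin x/x)^r$, and the elements of $\mathcal E$ have period $\pi$.

Comparing each point with its translate in $[-\pi/2,\pi/2]$ gives, for each $t>0$,
$$\|f1_{|x|>\pi/2+t}\|^2\le Ce^{-Nt/a}\|f\|^2\qquad(f\in\sigma\mathcal E).$$
The one-dimensional marginals of $p_F$ and $p_S$ differ in $L^1$ by at most $\sqrt{2m}\,\|P-Q\|_2/m\to0$. Along a further subsequence, both therefore converge weakly to the same probability $\eta$ on $[-\pi/2,\pi/2]$. By (c), both two-dimensional marginals converge to $\eta\otimes\eta$.

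Let $v$ be smooth and $\pi$-periodic, with $v(0)=0$, so that $v\sigma'/\sigma$ is bounded. Integrate $\sum_i\partial_i(v(x_i)p_S)$, divide by $m^2$ and take limits:
$$\iint(v(x)-v(y))\cot(x-y)\,d\eta\,d\eta=\frac1a\int v\operatorname{sgn}\,d\eta. \tag{11}$$
The integrand on the left is bounded and continuous, with value $v'(x)$ when $x-y\in\pi\mathbb Z$.

The measure $\eta$ has no atoms. To see this, take for $v$ the periodization of $t\varphi((x-x_0)/t)$, where $\varphi\in C_c^\infty$, $\varphi(0)=0$ and $\varphi'(0)=1$. As $t\to0$, (11) becomes $\eta(x_0+\pi\mathbb Z)^2=0$.

Let $\eta_0$ be the uniform probability on $[-\pi/2,\pi/2]$, and let
$$\kappa(z)=\cot z-\frac1z=\sum_{l\ge1}\Big(\frac1{z-\pi l}+\frac1{z+\pi l}\Big).$$
Locally uniformly in $(-\pi/2,\pi/2)$,
$$\frac1m\frac{d}{dx}\log w=\frac1m\sum_{k>n}\frac{2x}{x^2-\pi^2k^2/N^2}\longrightarrow\frac1\pi\int_{\pi/2}^\infty\frac{2x\,dy}{x^2-y^2}=(\kappa*\eta_0)(x).$$
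For $v\in C_c^\infty(-\pi/2,\pi/2)$ with $v(0)=0$, the same integration by parts under $p_F$ thus gives
$$\iint\frac{v(x)-v(y)}{x-y}\,d\eta\,d\eta+2\int v\,(\kappa*\eta_0)\,d\eta=\frac1a\int v\operatorname{sgn}\,d\eta .$$
Subtracting this from (11), applied to the periodization of $v$, yields $\int v\,\big(\kappa*(\eta-\eta_0)\big)\,d\eta=0$.

Since $\eta$ has no atoms, $\kappa*(\eta-\eta_0)$ has uncountably many zeros in $(-\pi/2,\pi/2)$. It is analytic on $\mathbb C\setminus\{x\in\mathbb R:|x|\ge\pi/2\}$, so it vanishes identically. Stieltjes inversion across $(\pi/2,3\pi/2)$ now gives $\eta=\eta_0$.

For $\eta_0$ and $v=\sin2x$, the left side of (11) is $2\int\cos2x\,d\eta_0=0$, while the right side is positive. This is a contradiction. □

For $\gamma<1$ the difference comes from aliasing, as it does on the circle [12].

**Lemma 7** *If $0\le\gamma<1$, then $\|P-Q\|_2^2\ge cm^{1-\gamma}$.*

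**Proof** Let $\Omega=\pi/h$ and $g(\xi)=\Omega/(\xi+i\Omega)$, so that $|g|\le1$. If $q\in\mathcal P$ vanishes at $-i\Omega$, then $gq\in\mathcal P$. Thus $(I-P)gP$ has rank at most one, and
$$\|(I-Q)gQ\|_2\le1+2\|P-Q\|_2. \tag{12}$$

Let $\Lambda=[\Omega-\frac12\Omega^{1-\gamma},\Omega]$. For $\xi\in\Lambda$ and $\xi'=\xi-2\Omega$, we have
$$(\sigma^2\rho)(\xi')\ge c(\sigma^2\rho)(\xi),\qquad |g(\xi)-g(\xi')|\ge c.$$
If $f=\sigma p$ and $Q(gf)=\sigma\tilde p$ with $p,\tilde p\in\mathcal E$, then $p$ and $\tilde p$ have period $2\Omega$. Hence
$$|gp-\tilde p|^2(\xi)+|gp-\tilde p|^2(\xi')\ge c|p(\xi)|^2.$$
Integrating against $\sigma^2\rho$ and summing over an orthonormal basis of $\sigma\mathcal E$ gives
$$\|(I-Q)gQ\|_2^2\ge c\int_\Lambda Q(\xi,\xi)\rho(\xi)\,d\xi. \tag{13}$$

It remains to bound the integrand from below. Fix $\gamma'\in(\gamma,1)$ and a smooth function $\psi$ supported in $[-a/2,a/2]$, with $\int\psi=1$ and $|\hat\psi(x)|\le Ce^{-|x|^{\gamma'}}$. A Gevrey bump function has these properties. For $\xi_0\in\Lambda$, put $\xi_l=\xi_0+2\Omega l$. By Poisson summation,
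$$p(\xi)=h\sum_j\psi(jh)e^{ijh(\xi-\xi_0)}=\sum_l\hat\psi(\xi-\xi_l).$$
This function belongs to $\mathcal E$. It satisfies $p(\xi_0)\to1$ and $|p(\xi_l+x)|\le Ce^{-|x|^{\gamma'}}$ for $|x|\le\Omega$.

The densities under consideration satisfy $\rho(\xi_l+x)\le C\rho(\xi_l)e^{|x|^{\gamma'}}$. Since $|\xi_l|\ge(2|l|-1)\xi_0$ for $l\ne0$, they also satisfy $\sum_l\rho(\xi_l)\le C\rho(\xi_0)$. Thus $\|\sigma p\|^2\le C\rho(\xi_0)$, while $\sigma(\xi_0)\ge(2/\pi)^r$. By (c), $Q(\xi_0,\xi_0)\rho(\xi_0)\ge c$. The result follows from (12) and (13). □

We can now state the main result.

**Theorem 2** *Let $\Sigma$ be the stationary covariance on $[-a,a]$ with one of the spectral densities (1), and let $r\ge1$. The Fourier basis and the equispaced B-spline basis of order $r$ agree for $\Sigma$ if and only if $\rho(\xi)=e^{-|\xi|^\gamma}$ with $\gamma\ge2$.*

*In all other cases of (1), for any $\mu_1\ne\mu_2$, any $\alpha$ with $\omega\ne1/6$ and any $\varepsilon>0$, some admissible mixture with these parameters and pooled covariance $\Sigma$ satisfies statements 1–3 of Theorem 1 for these two bases.*

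**Proof** By (2) and Lemma 4, $d_m$ is bounded when $\gamma\ge2$. By (2) and Lemmas 5–7, $d_m\to\infty$ in the other cases. Apply Theorem 1. □

The conclusion extends to any covariance, stationary or not, that is bounded above and below by positive multiples of one of these. Indeed, the sines of the principal angles are the singular values of the map $V_m\to\mathcal G/V'_m$, and they change by bounded factors under an equivalent norm.

### 4.4 An explicit example

Theorem 1 does not specify the sizes at which the bases disagree. In the following example, which has a periodic covariance, the Fourier basis is Fisher consistent along all its sizes, and B-splines are $\varepsilon$-blind along the entire dyadic refinement.

Take $a=\pi$, $\omega\ne1/6$ and a nonzero constant $\nu$. Let $\Sigma$ have eigenfunctions $e^{ikt}$, with eigenvalues $k^{-2}$ for $k\ne0$ and $1$ for $k=0$. The functions $e_k=|k|e^{ikt}/\sqrt{2\pi}$, $k\ne0$, form an orthonormal basis of the complexification of $e^\perp\subset\mathcal H$.

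Let $N\geq 4$ be a power of two, and let $Q_N$ project onto the periodic splines of order $r$ on $N$ equal intervals. These splines are spanned by $e$ and the mutually orthogonal vectors
$$\sum_{l\equiv k\ (\mathrm{mod}\ N)}b_le_l,\qquad b_l=l^{-r}|l|^{-1},\quad 0<k<N.$$
Define
$$y_k=\frac{b_k}{b_{k+N}}e_{k+N}-\frac{b_k}{b_{k+N/2}}e_{k+N/2},\qquad G_N=\sum_{N/4\le k<N/2}e_k\otimes y_k .$$
Then $\|G_N\|_2\le C\sqrt N$, and $G_N$ has zero diagonal in the Fourier basis. For a power of two $N'\ge4$:

- if $N'<N$, then $Q_{N'}y_k=0$;
- if $N'>N$, the indices $k$, $k+N/2$ and $k+N$ lie in different residue classes, so $\langle e_k,Q_{N'}y_k\rangle=0$;
- if $N'=N$, then $\langle e_k,Q_Ny_k\rangle=b_k^2/\sum_{l\equiv k}b_l^2\ge c$.

Rescaling the real symmetric part of $G_N$ gives an operator $E_N$ with zero Fourier diagonal and
$$E_N\delta=0,\qquad \|E_N\|_2\le CN^{-1/2},\qquad \operatorname{tr}(Q_{N'}E_N)=1_{\{N'=N\}}.$$
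Let $D=\sum_{j\ge j_0}t_jE_{2^j}$, with $t_j=\tau^*$ if $\theta\ne0$ and $t_j=j$ if $\theta=0$. The norm $\|D\|_2$ tends to zero as $j_0\to\infty$.

For the Fourier basis, $\tau_m=0$ for every $m$. For periodic splines, $\operatorname{tr}(Q_{2^j}D)\to\tau^*$. These splines have codimension $r-1$ in the full spline space, so the argument in the bounded case of Theorem 1 shows that the two spline traces differ by $o(1)$. Lemma 2 gives the claim.

## 5 Conclusions

With a common covariance, $\tau_m=0$ and the discrimination property found in [10] holds in every basis. This independence from the basis can be lost under arbitrarily small changes in the two covariances.

Theorem 1 gives the exact condition for two bases to agree on all mixtures of two Gaussian processes with equivalent centred laws and a given pooled covariance. Among the spectral densities $\exp(-|\xi|^\gamma)$ on an interval, the squared-exponential is the roughest for which Fourier and equispaced B-spline bases satisfy it.

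The results concern the population operator of fully observed curves. The disagreement therefore cannot be removed by collecting more curves, but we do not claim to explain the finite-sample differences reported in [10]. Agreement also does not imply that the common directions are good for classification.
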